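\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}[1]{\Vert #1\Vert_{\mathrm{TV}}}
\newcommand{\ahat}{\hat\alpha_\lambda^{\mathrm{TV}}}

\title{A Pointwise Proof of the Minimax Upper Bound\\ for Precision and Recall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sykes, Simon, Rabin and Fadili showed that a kernel plug-in estimator recovers the Precision $\alpha_\lambda$ between two subgaussian distributions on $\R^d$ with Sobolev densities at the rate $(\lambda+1)N^{-1/(d+2)}$. We obtain their theorem by integrating one elementary inequality about the minimum of two random variables. The proof needs no reduction to density estimation, no tail estimate for a smoothed distribution, and no property of subgaussian vectors other than their definition. It also gives explicit constants, uses the tail assumption for only one of the two distributions, and improves the dependence of the minimax bound on $\lambda$.
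\end{abstract}

\section{Introduction}

\subsection{Problem Statement}

The Precision and Recall (PR) curve compares a target distribution $P$ with the distribution $Q$ produced by a generative model. Only samples are available, so the curve has to be estimated. The main result of \citet[Theorem~6]{sykes} bounds the risk of a plug-in estimator built on kernel density estimation (KDE), and hence the minimax risk of the problem. Our purpose is to give a simpler proof of that result.

\subsection{Context}

PR curves for generative models are due to \citet{sajjadi}, and \citet{simon} expressed them through binary classification. The Precision at $\lambda=1$ is the overlap of the two densities, whose kernel estimator was studied by \citet{anderson}.

\citet{sykes} first bound the error on the Precision by the total variation (TV) errors of two density estimators. They split each of these into a bias and a deviation. Most of the work lies in the deviation, for which they adapt the Gaussian weighting argument of \citet[Proposition~2]{goldfeld}. That step can be shortened with the classical $L^1$ theory of density estimation, which uses polynomial weights \citep{devroyegyorfi,devroye,holmstrom}. This combination is the simplest earlier route that we know of. Both versions have to transfer the tail assumption to the smoothed distributions, and to convert it into a bound on the moment that the weight calls for.

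\subsection{Contributions and Link to Prior Works}

The Precision is the integral of a minimum, and we estimate this minimum directly at each point. The resulting inequality, Lemma~\ref{lem:min}, measures the sampling error by the square root of the \emph{true, unsmoothed} minimum. No tail bound has to be carried through a convolution. We then integrate with a weight that is an average of exponentials of linear forms, so that the definition of subgaussianity applies as it stands.

The closest antecedent of the lemma is \citet[Theorem~1]{jiao}. For a known $Q$ on a finite alphabet, they show that the worst-case error of the plug-in estimator of $\|P-Q\|_1$ is governed by $\sum_i \min(q_i,\sqrt{q_i/N})$. The observation that one distribution can control the error thus appears in their work. Our lemma allows both arguments of the minimum to be random and biased. It rests on the identity $|y-g|=y+g-2\min(y,g)$, familiar from the lemma of \citet{scheffe}. The other ingredients are classical \citep{devroyegyorfi}: the variance of a binomial count, the $L^1$ translation estimate, and a weighted Cauchy--Schwarz inequality.

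Section~\ref{sec:framework} fixes the setting, Section~\ref{sec:main} contains the whole proof, and Section~\ref{sec:bridge} compares it with the earlier arguments.

\section{The Estimation Framework}
\label{sec:framework}

The assumptions and the estimator below are those of \citet{sykes}.

\subsection{Notations}

\begin{itemize}
\item $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$;
\item $\|\cdot\|$ is the Euclidean norm, $\omega_d$ the volume of the unit ball of $\R^d$, and $\|\cdot\|_1$ the norm of $L^1(\R^d)$;
\item $P,Q$ are probability measures on $\R^d$ with Lebesgue densities $p,q$, and $\TV{P-Q}=\frac12\|p-q\|_1$;
\item $X_1,\dots,X_N$ are i.i.d.\ with law $P$, and $Y_1,\dots,Y_N$ are i.i.d.\ with law $Q$;
\item $k_\sigma$ is the uniform density on $\{\|z\|\le\sigma\}$, and $p_\sigma=p*k_\sigma$, $q_\sigma=q*k_\sigma$.
\end{itemize}

\begin{definition}[Subgaussianity]
Let $K>0$. A distribution $Q$ with mean $\mu$ is $K$-subgaussian if
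\begin{equation}\label{eq:subg}
\int e^{\langle\theta,x-\mu\rangle}\,dQ(x)\le e^{K^2\|\theta\|^2/2}
\qquad\text{for all }\theta\in\R^d .
\end{equation}
\end{definition}

\begin{definition}[Sobolev ball]
A density $p$ lies in the Sobolev ball of radius $R$ if $p\in W^{1,1}(\R^d)$ and $\int\|\nabla p\|\le R$. We write $(P,Q)\in\mathcal M_{R,K}$ when both densities lie in this ball and both distributions are $K$-subgaussian.
\end{definition}

\subsection{The PR Curve and its Plug-in Estimator}

For $0\le\lambda<\infty$, the Precision is
\[
\alpha_\lambda=\alpha_\lambda(P,Q)
=\frac{\lambda+1}{2}-\frac12\|\lambda p-q\|_1
=\int(\lambda p)\wedge q ,
\]
and for $\lambda>0$ the Recall is $\alpha_\lambda/\lambda$. We leave out $\lambda=\infty$, where a bound proportional to $\lambda+1$ says nothing. The KDE estimates $\hat P,\hat Q$ have densities
\[
\hat p(x)=\frac1N\sum_{i=1}^N k_\sigma(x-X_i),
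\qquad
\hat q(x)=\frac1N\sum_{i=1}^N k_\sigma(x-Y_i),
\]
and the plug-in estimator is $\ahat=\alpha_\lambda(\hat P,\hat Q)=\int(\lambda\hat p)\wedge\hat q$.

\section{Non-Asymptotic Consistency Guarantees}
\label{sec:main}

The bounds \eqref{eq:rate} and \eqref{eq:minimax} below are the two claims of \citet[Theorem~6]{sykes}. Their assumption that $P$ is also subgaussian is not needed.

\begin{theorem}\label{thm:main}
Let $p$ and $q$ lie in the Sobolev ball of radius $R$, and let $Q$ be $K$-subgaussian. Put $C=\big(2(\pi\sqrt e\,K)^d/\omega_d\big)^{1/2}$. For all $N\ge1$, $\sigma>0$ and $\lambda\ge0$,
\begin{equation}\label{eq:main}
\E|\ahat-\alpha_\lambda|\le(\lambda+1)R\sigma+C\sqrt{\frac{\lambda+1}{N\sigma^d}} .
\end{equation}
In particular, if $\sigma=cN^{-1/(d+2)}$ for a fixed $c>0$, then
\begin{equation}\label{eq:rate}
\E|\ahat-\alpha_\lambda|\le\big(cR+c^{-d/2}C\big)\,\frac{\lambda+1}{N^{1/(d+2)}} .
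\end{equation}
Consequently,
\begin{equation}\label{eq:minimax}
\inf_{\hat\alpha_\lambda}\ \sup_{(P,Q)\in\mathcal M_{R,K}}
\E|\hat\alpha_\lambda-\alpha_\lambda(P,Q)|\le(R+C)\,\frac{\lambda+1}{N^{1/(d+2)}} .
\end{equation}
\end{theorem}

The theorem follows by integrating the next inequality.

\begin{lemma}[Minimum of two random variables]\label{lem:min}
Let $U,V\ge0$ be random variables with finite means $u,v$. Assume that $\Var U\le s^2u$ and $\Var V\le t^2v$, where $s,t\ge0$. Then, for every number $g\ge0$,
\[
\E|U\wedge V-g|\le|u\wedge v-g|+(s+t)\sqrt g .
\]
\end{lemma}

\begin{proof}
Put $a=u\wedge v\wedge g$. If $a>0$, shrink $U$, $V$ and $g$ to the common mean $a$:
\[
U\wedge V\wedge g\ \ge\ a\Big(\frac Uu\wedge\frac Vv\wedge1\Big)
\ \ge\ a-a\Big(1-\frac Uu\Big)_+-a\Big(1-\frac Vv\Big)_+ .
\]
As $1-U/u$ is centered, $\E(1-U/u)_+=\frac12\E|1-U/u|\le s/(2\sqrt u)\le s/(2\sqrt a)$, and likewise for $V$. Hence $\E[U\wedge V\wedge g]\ge a-\frac12(s+t)\sqrt g$, which also holds when $a=0$. Since $|y-g|=y+g-2(y\wedge g)$ and $\E[U\wedge V]\le u\wedge v$,
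\[
\E|U\wedge V-g|\le(u\wedge v)+g-2a+(s+t)\sqrt g=|u\wedge v-g|+(s+t)\sqrt g .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m=N\omega_d\sigma^d$ and fix $x$. The variable $m\hat p(x)$ counts the $X_i$ within distance $\sigma$ of $x$. It is binomial with mean $mp_\sigma(x)$, so $\Var\hat p(x)\le p_\sigma(x)/m$, and similarly for $\hat q$. Apply Lemma~\ref{lem:min} with
\[
U=\lambda\hat p(x),\quad V=\hat q(x),\quad g=(\lambda p(x))\wedge q(x),\quad
s=\sqrt{\lambda/m},\quad t=\sqrt{1/m}.
\]
Here $g\le q(x)$ and $|u\wedge v-g|\le\lambda|p_\sigma(x)-p(x)|+|q_\sigma(x)-q(x)|$. Integrating over $x$ gives
\begin{equation}\label{eq:integrated}
\E|\ahat-\alpha_\lambda|\le\lambda\|p_\sigma-p\|_1+\|q_\sigma-q\|_1
+\frac{\sqrt\lambda+1}{\sqrt m}\int\sqrt q .
\end{equation}

Integrating the gradient along a segment gives $\|f(\cdot-z)-f\|_1\le\|z\|\int\|\nabla f\|$ for smooth $f$, and by density for all $f\in W^{1,1}(\R^d)$. Averaging over $z$ with density $k_\sigma$ bounds both norms in \eqref{eq:integrated} by $R\sigma$.

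For the last integral, let $\mu$ be the mean of $Q$ and set
\[
w(x)=\prod_{j=1}^d\cosh\frac{x_j-\mu_j}{K}
=2^{-d}\sum_{\varepsilon\in\{-1,1\}^d}e^{\langle\varepsilon/K,\,x-\mu\rangle}.
\]
The product form gives $\int1/w=(\pi K)^d$, because $\int_\R1/\cosh=\pi$. The sum form and \eqref{eq:subg} give $\int wq\le e^{d/2}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:sqrt}
\Big(\int\sqrt q\Big)^2\le\int\frac1w\,\int wq\le(\pi\sqrt e\,K)^d .
\end{equation}
As $\sqrt\lambda+1\le\sqrt{2(\lambda+1)}$, this proves \eqref{eq:main}. Substituting $\sigma$ and using $\sqrt{\lambda+1}\le\lambda+1$ gives \eqref{eq:rate}. The estimator $\ahat$ with $c=1$ then gives \eqref{eq:minimax}.
\end{proof}

\begin{remark}[Dependence on $\lambda$]
\citet[Remark~13]{sykes} point out that the factor $\lambda+1$ is crude. Taking $\sigma=((\lambda+1)N)^{-1/(d+2)}$ in \eqref{eq:main} improves the right-hand side of \eqref{eq:minimax} to
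\[
(R+C)\,(\lambda+1)^{\frac{d+1}{d+2}}\,N^{-\frac1{d+2}} .
\]
\end{remark}

\begin{remark}[Density estimation]
Lemma~\ref{lem:min} does not require $U$ and $V$ to be independent. With $U=V=\hat q(x)$ and $g=q(x)$, it gives
\[
\E\TV{\hat Q-Q}\le\frac{R\sigma}{2}+\frac1{\sqrt m}\int\sqrt q .
\]
In view of \eqref{eq:sqrt}, the density estimation rate that \citet{sykes} establish as an intermediate step is recovered as well.
\end{remark}

\begin{remark}[Other kernels]
The proof applies to any bounded probability density $k_\sigma$ with $\int\|z\|k_\sigma(z)\,dz\le\sigma$. It suffices to put $m=N/\sup k_\sigma$, since then $\Var\hat p\le(p*k_\sigma^2)/N\le p_\sigma/m$. The lemma uses $U,V\ge0$, so it does not cover the signed kernels that serve for higher orders of smoothness.
\end{remark}

\section{A Bridge Towards the Earlier Proofs}
\label{sec:bridge}

\subsection{The Steps That Disappear}

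All three arguments use a pointwise variance bound, the translation estimate and one weighted Cauchy--Schwarz inequality. They differ in what is needed around these steps.

\paragraph{Gaussian weight.}
\citet{sykes} reduce the problem to density estimation (their Lemma~7) and separate bias from deviation (their Lemma~8). The deviation bound (their Lemma~9) calls for an estimate of $\E\exp(b\|X+Z\|^2)$, where $b>0$, $X\sim P$ is centered and $Z$ has density $k_\sigma$. Three further results supply it (their Appendix~B.1): the subgaussianity of the uniform law on a ball, which is quoted from the literature, the subgaussianity of independent sums, and a Gaussian replacement lemma.

\paragraph{Polynomial weight.}
The classical route begins with the same two reductions and bounds the deviation by $m^{-1/2}\int\sqrt{p_\sigma}$; see \citet[Chapter~7]{devroye} for $d=1$ and \citet{holmstrom} for general $d$. An inequality of Carlson type controls this integral by a moment of $X+Z$ of order greater than $d$. One then bounds that moment by those of $X$ and $Z$, and derives the moment of $X$ from subgaussianity.

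\paragraph{Pointwise minimum.}
Lemma~\ref{lem:min} takes the place of the two reductions. Its error term involves $\sqrt g$ where the standard deviations would give $\sqrt u$ and $\sqrt v$. The kernel is therefore absent from the last integral in \eqref{eq:integrated}, and every step concerning the tails of $Z$ or $X+Z$ drops out. The choice of $w$ removes the remaining conversion, since $\int wq$ is an average of the very quantities that \eqref{eq:subg} bounds.

\subsection{What the Reduction to Density Estimation Loses}

Both earlier routes start from
\begin{equation}\label{eq:reduction}
\E|\ahat-\alpha_\lambda|\le\lambda\,\E\TV{\hat P-P}+\E\TV{\hat Q-Q}.
\end{equation}
Under the weaker assumptions of Theorem~\ref{thm:main}, this inequality yields no uniform rate.

\begin{example}
Let $P=\mathcal N(0,L^2I_d)$. Then $\int\|\nabla p\|\le\sqrt d/L$, which is at most $R$ for large $L$. The measure $\hat P$ is carried by $N$ balls of radius $\sigma$, whose union has volume at most $m$. Hence
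\[
\TV{\hat P-P}\ge1-m\,(2\pi L^2)^{-d/2}.
\]
Letting $L\to\infty$ shows that, for every $N$ and $\sigma$, the supremum of the right-hand side of \eqref{eq:reduction} over these $P$ is at least $\lambda$. The bound \eqref{eq:main} holds uniformly over the same family.
\end{example}

\section{Conclusion}

The minimax upper bound for Precision follows from a scalar inequality for the minimum of two nonnegative random variables, together with the definitions of the Sobolev ball and of subgaussianity. The proof shows that the Precision can be estimated at the stated rate even when the kernel estimate of one of the two densities is inaccurate. We have not addressed minimax lower bounds, and make no claim that the dependence on $N$ or on $\lambda$ is optimal.

\end{document}
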